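\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lf}{\underline{f}}

\begin{document}
\title{The Powered Dirichlet Process Learns the Number of Clusters under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Powered Dirichlet Process under Misspecification}
\institute{}
\maketitle

\begin{abstract}
The Powered Chinese Restaurant process weights each table by the $r$-th power of its population. We determine what the resulting mixture model infers from a large sample, for every fixed $r>1$ and without assuming that the data come from the model. The posterior targeted by its Gibbs sampler concentrates on the decompositions $p=\sum_l w_lp_l$ of the data density that minimize $\sum_l w_l\KL(p_l\|f_{\theta_l})+(r-1)H(w)$, where $f_\theta$ is the kernel and $H$ the entropy. Under a tail condition, these decompositions are finite and the posterior contains no other cluster, not even a singleton. The tail threshold is sharp for Gaussian location kernels. We deduce that the posterior recovers the exact number of components under a misspecified kernel, both for overlapping components that are slightly distorted and for separated light-tailed components of any shape. For a generic bounded density with compact support, the number of Gaussian clusters converges to a finite limit that small perturbations do not change.
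\end{abstract}

\section{Introduction}
Mixture models have been used to count groups since Pearson asked, in 1894, whether a sample of crabs came from one population or two \cite{Pearson}. In their Bayesian form, one puts a prior on partitions, describes each cluster by a simple density called the kernel, and reads the number of groups from the posterior.

Two negative results limit this practice. With a Dirichlet process prior, the posterior number of clusters is inconsistent even when the kernel is correct \cite{MH14}. A prior on the number of components repairs this, but the count then diverges as soon as the kernel is slightly wrong \cite{Cai}. Since no kernel is exactly right, the reported number of groups ends up reflecting the size of the sample.

Poux-M\'edard, Velcin and Loudcher \cite{PVL}, and earlier Lu, Li and Dunson \cite{LLD}, proposed to raise cluster populations to a power $r$ in the seating rule. In this paper we find the large-sample limit of the resulting posterior for $r>1$. We prove that this one change to the standard sampler can remove both failures, with $r$ and the concentration parameter held fixed and with no post-processing.

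\section{Background}
\subsection{Motivation}
One aim of \cite{PVL} is a parameter that sets the level of detail of a clustering and need not be retuned when more data arrive. Similarly, \cite{LLD} tune $r$ on a small sample and reuse it on a large one. Both presuppose that, at fixed $r$, the inferred clustering settles down as the sample grows. We ask whether it does, what it settles to, and when the answer is the true clustering. The prior alone cannot decide these questions, because for $r>1$ the prior and the likelihood compete at the same exponential scale.

\subsection{Previous works}
\subsubsection{Powered processes}
The analysis in \cite{PVL} concerns the prior. The evidence on the posterior in \cite{PVL,LLD} is experimental. Lee and Sang \cite{LS} relate reallocation rules to the balancedness of finitely exchangeable Gibbs partitions. Our Proposition~\ref{gibbs} is an instance of that correspondence.

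\subsubsection{Well-specified mixtures}
Ascolani \cite{Asc} strengthens \cite{MH14} by proving logarithmic growth of the posterior number of clusters, for location kernels and a large enough concentration parameter. Consistency can be restored by a prior on the number of components \cite{Nobile}, in some cases by a prior on the concentration \cite{ALRZ}, by modified stick-breaking \cite{ZMD}, or by post-processing \cite{GHN}. These guarantees on the true count assume a correct kernel.

\subsubsection{Misspecified mixtures}
Cai, Campbell and Broderick \cite{Cai} consider finite mixtures with a prior on the number of components. They prove that this number diverges for regular kernels, Gaussians included, whenever the data density lies in the Kullback--Leibler support of the prior without being a finite mixture. Coarsening \cite{MD} gains robustness by capping the effective sample size, so at a fixed level of coarsening the posterior does not concentrate. The criteria of \cite{LH,LNLPH} do recover the count under misspecification. They select among separately fitted models using estimated discrepancies between each component and its kernel, and they give no posterior on the count. We will see that the powered posterior weighs such discrepancies automatically.

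\subsubsection{Entropy penalties}
The closest result to our Theorem~\ref{limit} is due to Rajkowski \cite{Raj}. He gives a variational limit for the \emph{most probable} partition of a Dirichlet process mixture, with fixed Gaussian covariance and bounded data. That partition has boundedly many clusters, but it is not typical of the posterior. Objectives related to ours appear in cross-entropy clustering \cite{TS}, in the information bottleneck \cite{SS} and in entropy-constrained quantization. In the last setting, the tails are known to decide whether the optimal codebook is finite \cite{GLCB}. Our proof of Theorem~\ref{limit} uses the compactness method of \cite{KW,Berk}. The comparison of partitions by moving observations, used in Proposition~\ref{merge}, appears with a single observation and the opposite purpose in \cite{MH14}.

\subsection{Contributions}
We first identify the limit of the whole posterior, for general kernels and data (Theorem~\ref{limit}). This says nothing about clusters of size $o(N)$, which are the ones that make the Dirichlet process inconsistent. Theorem~\ref{count} shows that under a tail condition there are none. We draw three consequences.
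\begin{itemize}
\item For a class of kernels that includes Gaussian and Student location families, every finite mixture has its number of components recovered for all $r$ in an interval $(1,r_0)$. The components may overlap arbitrarily, and the conclusion survives a misspecification of order $r-1$ (Theorem~\ref{overlap}).
\item For the Gaussian model with unknown covariances used in \cite{PVL,LLD}, the count stays bounded for every bounded density with compact support. For an open dense set of such densities it converges to a locally constant limit (Theorem~\ref{generic}).
\item The same model counts well separated clusters correctly. Any $r>1$ suffices for nearly Gaussian clusters, and a large enough $r$ suffices for arbitrary shapes with Gaussian tails (Theorem~\ref{separated}).
\end{itemize}

\section{The model}
\subsection{The powered posterior}
Fix $\alpha>0$ and $r>1$, and write $\eps=r-1$. The parameter space $\Theta$ is a locally compact separable metric space, and the base measure $\nu$ is a probability with full support. The kernel densities $f_\theta(x)$ are positive and continuous in $\theta$. For $B\subset\Theta$ we put $\lf_B=\inf_{\theta\in B}f_\theta$.

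The observations $X_1,X_2,\dots$ are independent with density $p$, and $Ph$ denotes $\int hp$. ``Almost surely'' refers to their law. We will often use that $P(f_\theta/p)\le1$.

A \emph{configuration} on $S\subset[N]=\{1,\dots,N\}$ is a partition of $S$ into clusters $A$, each with a parameter $\theta_A$. Its \emph{weight} is
\begin{equation}\label{weight}
\prod_A\Big(\alpha\,\Gamma(|A|)^r\prod_{i\in A}\frac{f_{\theta_A}(X_i)}{p(X_i)}\;\nu(d\theta_A)\Big).
\end{equation}
Let $W_N(E)$ be the total weight of a set $E$ of configurations on $[N]$, and $W_N$ the weight of all of them. The \emph{powered posterior} is $\Pi_N(E)=W_N(E)/W_N$. The factors $p(X_i)$ cancel in this ratio, so $\Pi_N$ is the Bayesian posterior for the partition prior proportional to $\prod_A\alpha\Gamma(|A|)^r$. We write $K$ for the number of clusters.

The collapsed Gibbs sampler of the powered process \cite[Algorithm 1]{LLD} removes each observation in turn and reseats it. A cluster with $n$ other members is chosen with probability proportional to $n^r$ times its predictive density. A new cluster is chosen with probability proportional to $\alpha$ times the prior predictive density.

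\begin{proposition}\label{gibbs}
The law of this sampler converges to the law of the partition under $\Pi_N$, whether or not the order of the observations is shuffled between sweeps.
\end{proposition}
\begin{proof}
Since $\Gamma(n+1)^r/\Gamma(n)^r=n^r$, the updates are the full conditionals of that law, and so they preserve it. From any partition, a sweep reaches the partition into singletons with positive probability. The state space is finite, so Doeblin's condition holds. \qed
\end{proof}

The prior above is exchangeable for each $N$, but it is not consistent as $N$ varies. This is why the theorem of \cite{Cai} does not apply to it. It also differs from the order-dependent law obtained by applying the powered rule once, sequentially, as in the derivation of \cite{PVL}. All our results concern $\Pi_N$, the law that the sampler targets.

\subsection{Assumptions}
We assume the following throughout.
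\begin{description}
\item[(A1)] $P\sup_{\theta\in\Lambda}|\log(f_\theta/p)|<\infty$ for every compact $\Lambda\subset\Theta$.
\item[(A2)] For every $\delta\in(0,1)$ there is a compact $\Lambda$ such that, almost surely for all large $N$, we have $\prod_{i\in A}(f_\theta/p)(X_i)\le\delta^N$ for all $\theta\notin\Lambda$ and all $A\subset[N]$ with $|A|\ge\delta N$.
\end{description}
Condition (A2) says that an extreme parameter cannot fit a positive fraction of the data. Applying it to $A=\{i:(f_\theta/p)(X_i)>\delta\}$ shows that $P(f_\theta/p>\delta)\le\delta$ for $\theta\notin\Lambda$. Hence
\begin{equation}\label{vanish}
f_\theta/p\to0\quad\text{in $P$-probability as }\theta\to\infty,
\end{equation}
where $\theta\to\infty$ means that $\theta$ leaves every compact set.

We call $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, with both parameters free, the \emph{full Gaussian kernel}. We call $\mathcal N(\theta,I)$ the \emph{Gaussian location kernel}. The Normal-Inverse-Wishart base measure is allowed, and no lower bound on $\Sigma$ is imposed.

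\begin{proposition}\label{examples}
(a) Both Gaussian kernels satisfy (A1) and (A2) when $p$ is a bounded Lebesgue density with finite second moment.

(b) A location kernel $f(x-\theta)$, with $f$ continuous and vanishing at infinity, satisfies (A2) when $P|\log p|<\infty$.
\end{proposition}
\begin{proof}
Let $\phi$ be the standard Gaussian density. In (a), the bound $P\log^+(\phi/p)\le1$ gives $P|\log p|<\infty$, and (A1) follows. In both cases, for large $N$,
\[
\textstyle\sum_{i\le N}|\log p(X_i)|\le N(1+P|\log p|).
\]
It therefore suffices to bound $N^{-1}\sum_{i\in A}\log f_\theta(X_i)$ by a nonrandom function of $\theta$ that tends to $-\infty$.

In (b), at least $\delta N/2$ points of $A$ eventually lie in a fixed ball. On this ball $f_\theta\to0$ uniformly, and elsewhere $f_\theta$ is bounded.

In (a), choose $\eta>0$ so that every slab of width $2\eta$ has probability at most $\delta/4$. Slabs form a Vapnik--Chervonenkis class, so eventually each contains at most $\delta N/2$ observations. The empirical covariance $S_A$ of $A$ is then at least $\eta^2I/2$. Its empirical second moment is eventually at most $(1+P|x|^2)/\delta$, which bounds the empirical mean $m_A$. The average log-likelihood over $A$ is
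\[
-\tfrac12\big[\log\det(2\pi\Sigma)+\mathrm{tr}(\Sigma^{-1}S_A)+(m_A-\mu)^\top\Sigma^{-1}(m_A-\mu)\big],
\]
and it tends to $-\infty$ as $\theta\to\infty$, uniformly under these bounds. \qed
\end{proof}

\subsection{The limiting problem}
A \emph{decomposition} of $p$ is a finite or countable representation $p=\sum_lw_lp_l$, with weights $w_l>0$ and arbitrary densities $p_l$, together with parameters $\theta_l$. Its \emph{cost} is
\begin{equation}\label{cost}
J=\sum_lw_l\,\KL(p_l\|f_{\theta_l})+\eps H(w),\qquad H(w)=-\sum_lw_l\log w_l .
\end{equation}
Let $J^*=J^*(p)$ be the infimum of the cost. It is finite by (A1).

A \emph{state} $s$ is a multiset of atoms $(w_l,\theta_l)\in(0,1]\times\Theta$ with $\sum_lw_l\le1$. We regard states as point measures and give them the vague topology, in which they form a compact metrizable space $\mathcal S$. In this topology an atom disappears when its weight tends to $0$ or its parameter to $\infty$.

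Each decomposition has a state. We call a state \emph{optimal} if it comes from a decomposition of cost $J^*$. A configuration on $[N]$ has the state $s_N=\{(|A|/N,\theta_A)\}$. Finally, we define
\[
g_s=\sum_lw_l^rf_{\theta_l},\qquad F(s)=P\log(g_s/p)\in[-\infty,0].
\]

\begin{proposition}\label{dual}
(a) $F$ is upper semicontinuous.

(b) A decomposition with state $s$ and cost $J$ satisfies $F(s)\ge-J$. Moreover $\max F=-J^*$, and the maximizers are exactly the optimal states. They form a nonempty compact set $\mathcal M$.

(c) If $s\in\mathcal M$ and $P(p/g_s)^\beta\le M$ for some $\beta>1/\eps$, then every weight of $s$ satisfies
\begin{equation}\label{gap}
w_l\ge M^{-1/(\eps\beta-1)}.
\end{equation}
\end{proposition}
\begin{proof}
(a) Let $s_m\to s$. List the atoms of $s_m$ by decreasing weight, padding with zero weights. Pass to a subsequence along which each atom converges in $[0,1]\times(\Theta\cup\{\infty\})$. The limits with positive weight and finite parameter are the atoms of $s$. The atoms after the $L$-th contribute at most $L^{-\eps}$ to $P(g_{s_m}/p)$. With \eqref{vanish}, this gives $g_{s_m}/p\to g_s/p$ in $P$-probability. The positive parts of $\log(g_{s_m}/p)$ are uniformly integrable, because $P(g_{s_m}/p)\le1$. Fatou's lemma for the negative parts gives $\limsup F(s_m)\le F(s)$.

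(b) Given a decomposition, put $\rho_l=w_lp_l/p$. Jensen's inequality gives
\[
\log(g_s/p)\ge\sum_l\rho_l\log(w_l^\eps f_{\theta_l}/p_l),
\]
and integration yields $F(s)\ge-J$.

Conversely, let $s$ be a state with $F(s)>-\infty$. Put $\rho_l=w_l^rf_{\theta_l}/g_s$, $v_l=P\rho_l$ and $p_l=\rho_lp/v_l$. Then $(v_l,p_l,\theta_l)$ is a decomposition, of cost $J$ say. For every $l$ we have $p/g_s=v_lp_l/(w_l^rf_{\theta_l})$, so
\[
-F(s)=J+r\sum_lv_l\log(v_l/w_l).
\]
The series may be separated because their negative parts are summable. The last sum is nonnegative and vanishes only if $v=w$. Hence $\max F=-J^*$, and a maximizer has $v=w$ and $J=J^*$.

(c) We have just seen that $w_l=P\rho_l$. Let $\gamma=\beta/(1+\beta)$. Since $\rho_l\le1$, H\"older's inequality gives
\[
w_l\le P\rho_l^\gamma=w_l^{r\gamma}P\big[(f_{\theta_l}/p)^\gamma(p/g_s)^\gamma\big]\le w_l^{r\gamma}M^{1-\gamma}.
\]
This is \eqref{gap}, because $(r\gamma-1)/(1-\gamma)=\eps\beta-1$. \qed
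\end{proof}

\section{Properties of the powered posterior}
\subsection{Convergence}
We start with a bound on small clusters that uses no regularity of the kernel. Let $V_m(S)$ be the total weight of the configurations on $S$ whose clusters all have at most $m$ members.

\begin{proposition}\label{small}
Almost surely there is a finite $\Xi\ge1$ such that, for all $1\le t\le N$ and $m\ge1$,
\[
\sum_{S\subset[N],\,|S|=t}V_m(S)\le\Xi\,t^{\alpha+2}(m^\eps N)^t .
\]
\end{proposition}
\begin{proof}
Let $Z(S)$ be the total weight of all configurations on $S$ when $r$ is replaced by $1$ in \eqref{weight}. Since $\Gamma(n)\le m^n$ for $n\le m$, we have $V_m(S)\le m^{\eps t}Z(S)$. The quantity $Z(S)$ is a symmetric function of $(X_i)_{i\in S}$. By the Ewens formula its mean is at most
\[
\alpha(\alpha+1)\cdots(\alpha+t-1)\le t!\,(et)^\alpha .
\]
The $U$-statistics $U_{N,t}=\binom Nt^{-1}\sum_{|S|=t}Z(S)$ form a nonnegative reversed martingale in $N\ge t$. By Doob's inequality, the event $\sup_NU_{N,t}>y\,t!\,t^{\alpha+2}$ has probability at most $e^\alpha/(yt^2)$. Sum over $t$, let $y\to\infty$, and use $\binom Ntt!\le N^t$. \qed
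\end{proof}

\begin{theorem}\label{limit}
For every open set $U\supset\mathcal M$, almost surely $\Pi_N(s_N\notin U)\to0$ exponentially fast.
\end{theorem}
\begin{proof}
Multiply all weights by $(e/N)^r$ for each observation, and write $\widetilde W_N$ for the result. We use the bounds $n^{-1}(n/e)^n\le\Gamma(n)\le e(n/e)^n$.

\emph{Lower bound.} Take $s\in\mathcal M$, finitely many of its atoms $(w_j,\theta_j)_{j\le L}$, and relatively compact neighbourhoods $B_j$ of the $\theta_j$. Put $h=\sum_{j\le L}w_j^r\lf_{B_j}$. A labelling $[N]\to[L]$ with counts $n_j$ defines a partition, and each partition comes from at most $L!$ labellings. Since $\sum_jw_j\le1$,
\[
(e/N)^N\prod_{j:n_j>0}\Gamma(n_j)\ge N^{-L}\prod_j(n_j/N)^{n_j}\ge N^{-L}\prod_jw_j^{n_j}.
\]
Restrict the parameter of the cluster labelled $j$ to $B_j$, and sum over labellings. For a constant $c>0$ we get
\[
\widetilde W_N\ge cN^{-rL}\prod_{i\le N}(h/p)(X_i).
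\]
Apply the law of large numbers, shrink the $B_j$, and then let the $L$ atoms exhaust $s$. By (A1) and monotone convergence,
\begin{equation}\label{lower}
\liminf N^{-1}\log\widetilde W_N\ge-J^*\quad\text{almost surely.}
\end{equation}

\emph{Upper bound.} Fix any $s\in\mathcal S$, and a number $\delta\in(0,1)$ that is not one of its weights. Let $(w_j,\theta_j)_{j\le L}$ be its atoms of weight above $\delta$. Let $\Lambda$ be given by (A2) for $\delta^2$, enlarged so that its interior contains the $\theta_j$. For small $\eta>0$, the state $s$ has a neighbourhood $U_s$ whose members have exactly $L$ atoms in $[\delta,1]\times\Lambda$, which can be matched to the $(w_j,\theta_j)$ within distance $\eta$ in each coordinate.

A configuration with $s_N\in U_s$ has three kinds of clusters. We bound their rescaled weights for large $N$.
\begin{itemize}
\item The cluster $A_j$ matched to atom $j$ has weight at most $\alpha e^r\prod_{i\in A_j}u_j(X_i)$, where $u_j=(w_j+\eta)^r\sup_{\mathrm{dist}(\theta,\theta_j)\le\eta}f_\theta/p$.
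\item Any other cluster $A$ of size at least $\delta N$ has its parameter outside $\Lambda$, so its weight is at most $\alpha e^r\delta^{2|A|}$. There are at most $1/\delta$ such clusters. Given their union $T$, they can be chosen in at most $\delta^{-|T|}$ ways, for a total weight $O(\delta^{|T|})$.
\item Given their union $S$, the clusters of size below $\delta N$ have total weight at most $\Xi N^{\alpha+2}(e^r\delta^\eps)^{|S|}$, by Proposition~\ref{small}.
\end{itemize}
Summing over $(A_1,\dots,A_L,T,S)$ gives
\[
\widetilde W_N(s_N\in U_s)\le O(N^{\alpha+2})\prod_{i\le N}\Big(\sum_{j\le L}u_j(X_i)+\delta+e^r\delta^\eps\Big).
\]
The exponential rate of the right side is $P\log(\sum_ju_j+\delta+e^r\delta^\eps)$, which is finite by (A1). As $\eta\downarrow0$ it decreases to at most $P\log(g_s/p+\delta+e^r\delta^\eps)$. This in turn decreases to $F(s)$ as $\delta\downarrow0$.

Thus every $s\notin\mathcal M$ has a neighbourhood whose rate is strictly below $-J^*$. Finitely many of these cover the compact set $\mathcal S\setminus U$. Comparison with \eqref{lower} finishes the proof. \qed
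\end{proof}

\subsection{Number of tables}
The vague topology does not see clusters of size $o(N)$. To exclude them, we compare a configuration with those obtained by moving all members of its small clusters to the large ones.

\begin{proposition}\label{merge}
Fix $u_1,\dots,u_k>0$ and open sets $B_1,\dots,B_k\subset\Theta$, and put $h=\sum_ju_j^r\lf_{B_j}$. Let $E_t$ be the event that there are distinct clusters $A_1,\dots,A_k$ with $|A_j|>u_jN$ and $\theta_{A_j}\in B_j$ whose union misses exactly $t$ observations. Suppose that $M=P(p/h)^\beta<\infty$ for some $\beta>1/\eps$. Then there is $\tau>0$ such that, almost surely,
\[
\sum_{1\le t\le\tau N}\Pi_N(E_t)=O\big(N^{-(\eps-1/\beta)}\big).
\]
\end{proposition}
\begin{proof}
For $|S|=t$, let $Q(S)$ be the weight of the configurations on $[N]\setminus S$ that consist of $k$ such clusters. Then $W_N(E_t)\le\sum_{|S|=t}Q(S)V_t(S)$.

Fix $S$, and add its members to the $k$ clusters in all possible ways, keeping the parameters. No configuration on $[N]$ is obtained twice, since deleting $S$ recovers the original one. As $\Gamma(n+m)\ge n^m\Gamma(n)$, we find
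\[
W_N\ge Q(S)\prod_{i\in S}N^r(h/p)(X_i).
\]
For large $N$ we have $\sum_{i\le N}(p/h)^\beta(X_i)\le2MN$. The inequality of arithmetic and geometric means then gives $\prod_{i\in S}(p/h)(X_i)\le(2MN/t)^{t/\beta}$ for every $S$. With Proposition~\ref{small}, we obtain
\[
\Pi_N(E_t)\le\Xi\,t^{\alpha+2}x_t^{\,t},\qquad x_t=(2M)^{1/\beta}(t/N)^{\eps-1/\beta}.
\]
Choose $\tau$ so that $x_t\le1/2$ for $t\le\tau N$. Then $x_t^{\,t}\le2^{1-t}x_t$, and summation over $t$ gives the claim. \qed
\end{proof}

We say that a state \emph{covers} $p$ if finitely many of its parameters have open neighbourhoods $B_j$ such that
\begin{equation}\label{cover}
P\Big(p\Big/\sum_j\lf_{B_j}\Big)^{\beta}<\infty\quad\text{for some }\beta>\frac1{r-1}.
\end{equation}
In words, the tails of the data are not much heavier than those of the fitted clusters.

\begin{theorem}\label{count}
(a) Suppose that every optimal state covers $p$. Then every optimal state is finite, and there are $c,\gamma>0$ for which the following holds almost surely. With posterior probability $1-O(N^{-\gamma})$, every cluster has at least $cN$ members and $K$ is the number of atoms of an optimal state.

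(b) If every optimal state is infinite, then $\Pi_N(K\le L)\to0$ almost surely for every $L$.
\end{theorem}
\begin{proof}
(a) Let $s\in\mathcal M$. Condition \eqref{cover} gives $P(p/g_s)^\beta<\infty$. By \eqref{gap}, $s$ has finitely many atoms $(w_j,\theta_j)_{j\le k}$, and their weights sum to $1$. Apply Proposition~\ref{merge} with $u_j=w_j/2$ and the sets $B_j$ of \eqref{cover}, taking $B_j=\Theta$ for the remaining atoms.

Let $U_s$ be the set of states that contain $k$ atoms $(w_j',\theta_j')$ with $w_j'>w_j/2$, $\theta_j'\in B_j$ and $\sum_jw_j'>1-\tau$. It is an open neighbourhood of $s$. If $s_N\in U_s$, then $E_t$ occurs for some $t<\tau N$. Outside an event of polynomially small posterior probability, $t=0$. In that case $K=k$, and every cluster has more than $N\min_jw_j/2$ members. Cover $\mathcal M$ by finitely many sets $U_s$ and apply Theorem~\ref{limit} to their union.

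(b) The states with more than $L$ atoms form an open set containing $\mathcal M$. \qed
\end{proof}

The optimal states depend on neither $\alpha$ nor $\nu$. For a given kernel, the level of detail is therefore set by $r$ alone.

\subsection{Recovery of overlapping components}
Let $\Theta$ be an open subset of a Euclidean space. Let $p_0=\sum_{j\le k}\pi_jf_{\theta_j^0}$, with positive weights and distinct parameters. We need three conditions.
\begin{description}
\item[(B1)] Condition (A2) holds for $p_0$, and every other way of writing $p_0$ as a finite or countable mixture of kernels has weights of entropy larger than $H(\pi)$.
\item[(B2)] The map $\theta\mapsto f_\theta$ is differentiable in $L^1$ at each $\theta_j^0$. Its values and partial derivatives at these $k$ points are linearly independent.
\item[(B3)] For $\theta$ near $\theta_j^0$ we have $|\log(f_\theta/f_{\theta_j^0})|\le|\theta-\theta_j^0|\,\psi$, where $\psi\ge1$ and $\int p_0e^{u\psi}<\infty$ for all $u$.
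\end{description}
These hold for every finite mixture of Gaussian or Student location kernels. The Fourier transform of such a kernel has no zero, so the mixing measure is unique. Other representations can only split atoms, which raises the entropy; with Proposition~\ref{examples} this gives (B1). After a Fourier transform, (B2) is the linear independence of exponential polynomials with distinct frequencies. In (B3) we take $\psi=C(1+|x|)$ for the Gaussian kernel and a constant for the Student kernel.

\begin{theorem}\label{overlap}
Assume (B1)--(B3), and let $b\ge1$. There are $r_0>1$ and $C<\infty$ such that the following holds for every $r\in(1,r_0)$. If $p$ satisfies (A1), (A2) and
\begin{equation}\label{near}
\KL(p\|p_0)\le b\,\eps^2,\qquad\int p_0\,(p/p_0)^{6/\eps}\le b,
\end{equation}
then $\Pi_N(K=k)\to1$ almost surely. Moreover, with posterior probability tending to $1$, the frequencies and parameters of the $k$ clusters are within $C\eps$ of the $(\pi_j,\theta_j^0)$.
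\end{theorem}

Condition \eqref{near} holds for $p=p_0$. It also holds, with $b$ independent of $r$, whenever $|p/p_0-1|\le\eps\psi$. This follows from $\KL\le\chi^2$ and $(1+\eps\psi)^{6/\eps}\le e^{6\psi}$. Each component may therefore be distorted in an arbitrary way by a relative amount of order $r-1$.

\begin{proof}
The constants $c,C,M$ below do not depend on $\eps$ or $p$, and $\eps\le1$ is small. Pinsker's inequality gives $\|p-p_0\|_1\le C\eps$.

\emph{Step 1: a basic inequality.} Decompose $p$ by $v_jq_j=p\,\pi_jf_{\theta_j^0}/p_0$, with parameters $\theta_j^0$. Then $|v_j-\pi_j|\le C\eps$, and
\[
\sum_jv_j\KL(q_j\|f_{\theta_j^0})=\KL(p\|p_0)-\sum_jv_j\log(v_j/\pi_j)\le b\eps^2 .
\]
Hence $J^*\le\eps H(\pi)+C\eps^2$.

Now let $(w_l,p_l,\theta_l)$ be any optimal decomposition. Put $\bar f=\sum_lw_lf_{\theta_l}$ and $\zeta=\|\bar f-p_0\|_1$. By Pinsker's inequality and convexity,
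\[
\sum_lw_l\KL(p_l\|f_{\theta_l})\ge\tfrac12\|p-\bar f\|_1^2\ge\zeta^2/4-C\eps^2 .
\]
Therefore
\begin{equation}\label{basic}
\zeta^2/4+\eps H(w)\le\eps H(\pi)+C\eps^2 .
\end{equation}

\emph{Step 2: $k$ atoms approach the true ones.} Consider any sequence of such decompositions with $\eps\to0$. By \eqref{basic}, $\zeta\to0$ and $\limsup H(w)\le H(\pi)$. Order the atoms by weight. Those after the $L$-th have total mass at most $H(w)/\log L$. Extract a subsequence along which every atom converges, as in Proposition~\ref{dual}(a). By \eqref{vanish} for $p_0$, the limits with finite parameter form a mixture equal to $p_0$. By Fatou's lemma its entropy is at most $H(\pi)$, so by (B1) it is the true mixture.

We can thus number the atoms so that
\[
\Delta=\sum_{j\le k}\big(|w_j-\pi_j|+|\theta_j-\theta_j^0|\big)
\]
tends to $0$ with $\eps$, uniformly over $p$ and over optimal decompositions. So does the remaining mass $\tau=1-\sum_{j\le k}w_j$.

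\emph{Step 3: the error is of order $\eps$.} For small $\Delta$, (B2) gives
\[
c\Delta\le\Big\|\sum_{j\le k}w_jf_{\theta_j}-p_0\Big\|_1\le\zeta+\tau .
\]
Also $H(w)\ge H(\pi)-C\Delta+\tau\log(1/\tau)$. Inserting both bounds in \eqref{basic},
\[
\zeta^2/4+\eps\tau\log(1/\tau)\le C\eps(\zeta+\tau)+C\eps^2 .
\]
Once $\log(1/\tau)\ge C+1$, this yields $\zeta^2/4+\eps\tau\le C\eps\zeta+C\eps^2$. Hence $\zeta$, $\tau$ and $\Delta$ are all $O(\eps)$.

\emph{Step 4: there is no other atom.} Let $B_j$ be the ball of radius $\eps$ around $\theta_j$, and $h=\sum_{j\le k}w_j^r\lf_{B_j}$. By Step 3 and (B3), $g_s\ge h\ge p_0e^{-C\eps\psi}$. Take $\beta=2/\eps$. Since $2+4/\eps\le6/\eps$, the Cauchy--Schwarz inequality and \eqref{near} give
\[
P(p/h)^\beta\le\int p_0\,(p/p_0)^{1+2/\eps}e^{2C\psi}\le\Big(b\int p_0e^{4C\psi}\Big)^{1/2}=M .
\]
The state therefore covers $p$, and by \eqref{gap} all its weights are at least $1/M$. For small $\eps$ we have $\tau<1/M$, so it has exactly $k$ atoms. Theorems~\ref{limit} and~\ref{count} complete the proof. \qed
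\end{proof}

\section{Use case: Gaussian mixtures}
In this section $p$ is a bounded density on $\mathbb R^d$ with finite second moment, so Proposition~\ref{examples} applies. In an optimal decomposition, $\theta_l$ minimizes $\KL(p_l\|f_\theta)$. It is therefore the mean of $p_l$, together with its covariance for the full kernel. We use two facts.
\begin{description}
\item[(G1)] The largest weight of an optimal state is at least $e^{-H(w)}\ge e^{-J^*/\eps}$.
\item[(G2)] Let $p\le\bar p$, where $\bar p$ is bounded and $\int(1+|x|^2)\bar p<\infty$. Optimal atoms of weight at least $c$ have parameters in a compact set that depends only on $\bar p$ and $c$.
\end{description}
For (G2), note that $p_l\le\bar p/c$. This bounds the second moment of $p_l$. It also bounds the mass of $p_l$ in thin slabs, and hence its covariance from below.

\subsection{Arbitrary data}
Here we assume no cluster structure at all.

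\begin{theorem}\label{generic}
Let $r>1$, and consider either
\begin{itemize}
\item the full Gaussian kernel, with $\bar p=b\mathbf 1_D$ and $D$ compact, or
\item the Gaussian location kernel, with $\bar p=be^{-|x|^2/(2\sigma^2)}$ and $\sigma^2<r$.
\end{itemize}
Suppose $\int\bar p>1$, and let $\mathcal P$ be the set of densities $p\le\bar p$, with the $L^1$ distance.

(a) There is $K_{\max}<\infty$ such that $\Pi_N(K\le K_{\max})\to1$ almost surely for every $p\in\mathcal P$.

(b) There are an open dense set $\mathcal P_0\subset\mathcal P$ and a locally constant function $\kappa$ on it such that $\Pi_N(K=\kappa(p))\to1$ almost surely for every $p\in\mathcal P_0$.
\end{theorem}
\begin{proof}
(a) There is $\beta>1/\eps$ such that $\int\bar p^{\,1+\beta}(\lf_\Lambda)^{-\beta}<\infty$ for every compact $\Lambda$. In the first case any $\beta$ works. In the second we need $\sigma^2<1+1/\beta$, which is possible because $\sigma^2<r$.

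We have $J^*\le\KL(p\|\phi)$, which is bounded on $\mathcal P$. By (G1) and (G2), the largest atom of an optimal state has weight bounded below and parameter in a fixed compact set. So the state covers $p$, and $P(p/g_s)^\beta$ is bounded uniformly on $\mathcal P$. By \eqref{gap}, all its weights are at least some $c>0$ independent of $p$. Theorem~\ref{count} gives (a) with $K_{\max}=1/c$.

(b) By (G2), all optimal parameters lie in one compact set $\Lambda$. Let $\mathcal S_0$ be the set of states of total weight $1$ with all atoms in $[c,1]\times\Lambda$. It is compact, and the number of atoms is locally constant on it. The optimal states of $p$ are the maximizers over $\mathcal S_0$ of $\Phi(p,s)=\int p\log g_s$. Since $|\log g_s|\le C(1+|x|^2)$ on $\mathcal S_0$, the function $\Phi$ is jointly continuous. Thus, if $p_m\to p$, every limit of optimal states of $p_m$ is optimal for $p$.

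Let $\mathcal P_0$ be the set of $p$ whose optimal states all have the same number $\kappa(p)$ of atoms. By the last observation, $\mathcal P_0$ is open and $\kappa$ is locally constant. The convergence follows from Theorem~\ref{count}. It remains to prove density, and we show that the optimal state is unique for a dense set of $p$.

Let $(u_m)$ be $L^1$-dense in $\mathcal U=\{u:|u|\le\bar p,\ \int u=0\}$. Let $O_{m,n}$ be the set of $p$ for which $\int u_m\log g_s$ varies by less than $1/n$ over the optimal states. It is open, by the same observation.

It is also dense. After mixing $p$ with a small amount of $\bar p/\int\bar p$, we may assume that $p+tu_m\in\mathcal P$ for small $|t|$. The function $t\mapsto\max_{s\in\mathcal S_0}\Phi(p+tu_m,s)$ is convex, and each maximizer $s$ provides a subgradient $\int u_m\log g_s$. At points of differentiability these subgradients coincide, and such points exist arbitrarily near $0$.

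The space $\mathcal P$ is complete, so $\bigcap_{m,n}O_{m,n}$ is dense by Baire's theorem. Let $p$ belong to this intersection, with optimal states $s$ and $s'$. Then $\int u\log(g_s/g_{s'})=0$ for all $u\in\mathcal U$, so $g_s/g_{s'}$ is constant almost everywhere on $\{\bar p>0\}$. The constant is $1$ because $F(s)=F(s')$. By analyticity, $g_s=g_{s'}$ everywhere. The parameters of an optimal state are distinct, since merging two atoms with the same parameter would increase $g_s$. Distinct Gaussian densities are linearly independent \cite{YS}, so $s=s'$. \qed
\end{proof}

A tail condition is necessary, and the threshold $\sigma^2=r$ cannot be improved.

\begin{proposition}\label{tails}
Suppose that $Pe^{|x|^2/(2\sigma^2)}=\infty$, for some $\sigma^2>r$ in the case of the location kernel, or for all $\sigma^2$ in the case of the full kernel. Then $\Pi_N(K\le L)\to0$ almost surely for every $L$.
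\end{proposition}
\begin{proof}
Suppose that a finite state $s$ is optimal. Then $g_s\le Ce^{-|x|^2/(2\lambda)}$ for some $\lambda$, and for the location kernel any $\lambda>1$ will do. In both cases we can arrange that $r\lambda<\lambda'<\sigma^2$ for some $\lambda'$. The divergence of the integral provides unit cubes $Q$, with centres $y\to\infty$, such that $v=P(Q)\ge e^{-|y|^2/(2\lambda')}$.

Form $s'$ by multiplying the weights of $s$ by $1-v$ and adding an atom of weight $v$ with kernel $\mathcal N(y,I)$. Keep only the old atoms outside $Q$, and only the new one on $Q$. This gives
\[
F(s')-F(s)\ge r(1-v)\log(1-v)+v\Big(r\log v+\frac{|y|^2}{2\lambda}-O(|y|)\Big).
\]
The first term is at least $-rv$, and $r/\lambda'<1/\lambda$. So the right side is positive for large $|y|$, a contradiction. Apply Theorem~\ref{count}(b). \qed
\end{proof}

\subsection{Separated clusters of arbitrary shape}
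Let $q$ be a bounded density with finite second moment. We call $q$ \emph{indivisible} if it has only one optimal state, and this state is a single atom that covers $q$.

\begin{proposition}\label{indiv}
(a) For the full kernel, and any $r>1$ and $b\ge1$, there is $\eta>0$ with the following property. If $q\le bf_\theta$ and $\KL(q\|f_\theta)\le\eta$ for some $\theta$, then $q$ is indivisible.

(b) For the full kernel, and any $b$ and $\sigma^2$, there is $r_1$ with the following property. For $r>r_1$, every density $q\le be^{-|x|^2/(2\sigma^2)}$ is indivisible, and so are its invertible affine images.

(c) For the location kernel, let $\sigma^2<r$. Suppose that $q\le be^{-|x|^2/(2\sigma^2)}$ has mean $m$, and that $\int qe^{u\cdot(x-m)}\le e^{\sigma^2|u|^2/2}$ for all $u$. Then $q$ is indivisible.
\end{proposition}
\begin{proof}
Let $(w_l,q_l,\theta_l)$ be an optimal decomposition, with largest weight $w_1$. An optimal state with one atom is determined by the moments of $q$. It therefore suffices to show that $w_1=1$ and that the state covers $q$. For the full kernel, both properties are invariant under invertible affine maps.

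(a) We may take $f_\theta=\phi$. Since $J^*\le\eta$, (G1) gives $w_1\to1$ as $\eta\to0$, and then $\KL(q_1\|f_{\theta_1})\to0$. By Pinsker's inequality $f_{\theta_1}\to\phi$ in $L^1$, so $\theta_1\to(0,I)$. For $\beta=2/\eps$ and a small neighbourhood $B$ of $(0,I)$, the integral $\int\phi^{1+\beta}(\lf_B)^{-\beta}$ is finite. For small $\eta$ the state thus covers $q$, and \eqref{gap} bounds all its weights below by a constant independent of $\eta$. As $w_1\to1$, there is only one atom.

(b) We have $J^*\le\KL(q\|\phi)\le C$, with $C$ independent of $r$ and $q$. For $r\ge2$, (G1) gives $w_1^r\ge e^{-2C}$. By (G2), $\theta_1$ lies in the interior of a compact set $\Lambda$ independent of $r$ and $q$. Fix $\beta>0$ so small that $\int q^{1+\beta}(\lf_\Lambda)^{-\beta}$ is bounded uniformly in $q$. Then $\int q(q/g_s)^\beta\le M$, with $M$ independent of $r$ and $q$. For large $r$ we have $\eps\beta>1$, so the state covers $q$, and the bound \eqref{gap} exceeds $1/2$.

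(c) The state covers $q$ as in Theorem~\ref{generic}. Put $\mathcal I=\sum_lw_l\KL(q_l\|q)$. Since $q_l\le q/w_l$, we have $\mathcal I\le H(w)$. As $\theta_l$ is the mean of $q_l$,
\[
J=\KL(q\|f_m)+\mathcal I-\tfrac12\sum_lw_l|\theta_l-m|^2+\eps H(w).
\]
The Donsker--Varadhan inequality gives $u\cdot(\theta_l-m)\le\KL(q_l\|q)+\sigma^2|u|^2/2$ for all $u$. Hence $|\theta_l-m|^2\le2\sigma^2\KL(q_l\|q)$, and
\[
J\ge\KL(q\|f_m)+\big(r-\max(1,\sigma^2)\big)H(w).
\]
The decomposition with one piece costs $\KL(q\|f_m)$, so optimality forces $H(w)=0$. \qed
\end{proof}

This gives $r$ a concrete meaning. If the data are $\mathcal N(0,\sigma^2I)$ and the kernel is $\mathcal N(\theta,I)$, then $K\to1$ when $\sigma^2<r$, whereas $K\to\infty$ when $\sigma^2>r$ by Proposition~\ref{tails}. The power is the factor by which the variance of a Gaussian cluster may exceed that of the kernel before the cluster is broken up.

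\begin{theorem}\label{separated}
For either Gaussian kernel, let $q_1,\dots,q_k$ be indivisible, and let $\pi_1,\dots,\pi_k$ be positive with sum $1$. There is $R$ such that, if
\[
p=\sum_{j\le k}\pi_j\,q_j(\cdot-a_j)\quad\text{and}\quad\min_{i\ne j}|a_i-a_j|>R,
\]
then $\Pi_N(K=k)\to1$ almost surely.
\end{theorem}
\begin{proof}
Take any sequence of locations whose minimal distance tends to infinity, and for each an optimal decomposition $(w_l,p_l,\theta_l)$ of $p$. By Theorem~\ref{count}, it suffices to show that its state eventually has $k$ atoms and covers $p$. Write $\tilde q_j=q_j(\cdot-a_j)$. The decomposition into the $\tilde q_j$ shows that
\begin{equation}\label{trial}
J^*(p)\le\eps H(\pi)+\sum_j\pi_jJ^*(q_j).
\end{equation}

\emph{Step 1: decomposing each true cluster.} Draw $Y$ from $\pi$, then $X$ from $\tilde q_Y$, and then set $Z=l$ with probability $w_lp_l(X)/p(X)$. Let $v_{jl}$ be the probability of $\{Y=j,Z=l\}$, and $p_{jl}$ the conditional density of $X$ on this event. Let $J_j$ be the cost of the decomposition $\tilde q_j=\sum_l(v_{jl}/\pi_j)p_{jl}$ with parameters $\theta_l$. The chain rules give
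\begin{align*}
\sum_{j,l}v_{jl}\KL(p_{jl}\|f_{\theta_l})&=\sum_lw_l\KL(p_l\|f_{\theta_l})+I(X;Y\mid Z),\\
H(Z\mid Y)&=H(w)-H(\pi)+H(Y\mid Z).
\end{align*}
Since $I(X;Y\mid Z)\le H(Y\mid Z)$, we deduce from \eqref{trial} that
\begin{equation}\label{excess}
\sum_j\pi_j\big(J_j-J^*(q_j)\big)\le rH(Y\mid Z).
\end{equation}
Each term on the left is nonnegative.

\emph{Step 2: $H(Y\mid Z)\to0$.} The right side of \eqref{excess} is at most $r\log k$, so $\sum_{j,l}v_{jl}\KL(p_{jl}\|f_{\theta_l})\le C$. Fix $\delta\in(0,1)$ and suppose that $v_{jl}\ge\delta$. Then $p_{jl}\le\tilde q_j/\delta$, so $p_{jl}$ gives mass at least $1/2$ to a ball of fixed radius $R_\delta$ around $a_j$. As $\KL(p_{jl}\|f_{\theta_l})\le C/\delta$, the Gaussian $f_{\theta_l}$ gives this ball mass at least some $c_\delta>0$.

Suppose this happens for the same $l$ and two indices $i\ne j$. The projection of $f_{\theta_l}$ on the direction $a_i-a_j$ is unimodal, so its density is at least $c_\delta/(2R_\delta)$ on the whole interval between the two projected balls. This is impossible once $|a_i-a_j|$ is large. Eventually, therefore, each $l$ has at most one $j$ with $v_{jl}\ge\delta$.

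The best guess of $Y$ from $Z$ then errs with probability at most
\[
\sum_l\min(w_l,k\delta)\le k\sqrt\delta+\frac{2H(w)}{\log(1/\delta)},
\]
as one sees by separating the weights above and below $\sqrt\delta$. The entropy $H(w)$ is bounded by \eqref{trial}, and $\delta$ is arbitrary. So the error probability tends to $0$, and Fano's inequality gives $H(Y\mid Z)\to0$.

\emph{Step 3: there are exactly $k$ atoms.} By \eqref{excess}, $J_j\to J^*(q_j)$. Translate the $j$-th decomposition by $-a_j$. By Proposition~\ref{dual}(a,b) and the compactness of $\mathcal S$, its state converges to the unique optimal state $\{(1,\theta_j^*)\}$ of $q_j$. So there are indices $l(j)$ such that $v_{j,l(j)}\to\pi_j$ and the translate of $\theta_{l(j)}$ tends to $\theta_j^*$. By Step 2 these indices are eventually distinct. The other atoms have total weight tending to $0$.

Let $B_j$ be a neighbourhood of $\theta_j^*$ as in \eqref{cover} for $q_j$, and let $\beta>1/\eps$ be the smallest of the $k$ exponents. Eventually
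\[
g_s\ge h=\sum_j(\pi_j/2)^r\,\lf_{B_j}(\cdot-a_j).
\]
By convexity of $x\mapsto x^{1+\beta}$,
\[
P(p/h)^\beta\le\sum_j\pi_j(\pi_j/2)^{-r\beta}\int q_j^{1+\beta}(\lf_{B_j})^{-\beta}.
\]
The right side is finite and does not depend on the $a_j$. Hence the state covers $p$, and by \eqref{gap} all its weights exceed a fixed constant. Eventually there is no atom besides the $k$ already found. \qed
\end{proof}

For example, John's theorem gives every convex body in $\mathbb R^d$ an affine image lying between the balls of radii $1$ and $d$ around the origin. By Proposition~\ref{indiv}(b), there is a power $r_1$ depending only on $d$ above which the full Gaussian mixture correctly counts uniform clusters on any convex bodies that are far enough apart.

\section{Conclusion}
For $r>1$, the powered posterior splits the data density into pieces that resemble the kernel, and pays $r-1$ per unit of entropy for doing so. When the fitted clusters cover the tails of the data, it creates no further cluster. This gives a precise form to the idea in \cite{PVL,LLD} that $r$ fixes a level of detail independently of the sample size. It also yields a posterior count that is exactly right under kinds of misspecification that make the usual one diverge. In the setting of Theorem~\ref{overlap}, the price is a bias of order at most $r-1$ in the weights and parameters.

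Several questions remain open. The range of suitable powers depends on the unknown density, and we give no rule for choosing $r$ from data. Condition (B3) excludes the full Gaussian kernel, for which we prove recovery only under separation. Finally, our results describe the stationary law of the sampler and do not bound the time needed to reach it.

\end{document}
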